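# A ONE-THRESHOLD PROOF OF THE RANK-UCB1 REGRET THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RANK-UCB1 ranks each reward against a reference distribution that it is still estimating, and never revises the resulting score. Anonymous (2027) proved that its expected rank-regret outside forced exploration is bounded on every fixed instance, with no moment assumptions. We give a simpler proof of the full theorem. Fix one tolerance, and let $L$ be the sample size from which all empirical CDFs stay within it. A deterministic argument shows that the index makes no mistake after a time polynomial in $L$. The theorem follows because $L$ has a geometric tail. The proof uses one concentration inequality and needs neither confidence levels nor a convergence rate for the stored scores. It also covers compressed CDFs and a slower exploration schedule with $T^{o(1)}$ expected rank-regret.

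## 1 INTRODUCTION

A bandit arm may have no finite mean, but it always has a probability of beating a randomly chosen opponent. Anonymous (2027), henceforth *the source paper*, takes this probability as the objective and learns it with RANK-UCB1. Its main result, Theorem 6.3, says that expected regret equals the cost of forced exploration (FE) plus a bounded remainder. The default schedule therefore has regret $O(T^{2/3})$.

The obstacle is that an arm's average contains scores computed from old, inaccurate references. The original proof bounds the reference error at every round and sums this bound along each arm's history. It then adds a second concentration estimate for the ideal scores, and chooses a confidence level for each round. Yet a fixed instance only requires errors smaller than a fixed fraction of its gap. This suggests a question: *is a single accuracy threshold enough?*

It is, for two reasons. First, an accurate empirical CDF serves two purposes: it ranks other rewards correctly, and it makes the average ideal score of its own sample correct. Second, scores recorded before the CDFs become accurate only need to be counted, since FE dilutes them in polynomial time. All randomness thus enters through one integer, which depends on the reward streams and not on the policy.

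We retain the generality of the theorem: arbitrary real rewards, atoms, multiple optimal arms, every exploration exponent $0<\alpha<1$, and every bonus coefficient $\rho\ge0$. The constant depends on the same four parameters. Appendices A.1–A.3 contain the whole proof and assume no result of the source paper.

## 2 RELATED WORK

The only earlier proof we know is in the source paper (its Lemma 6.2 and Appendices A.1–A.3 and A.5). We reuse its count of forced pulls and the usual comparison of indices. Splitting scores into early and late ones also appears in its Appendix A.8. There the split is combined with two concentration estimates to obtain a sublinear bound for the variant without FE.

Forced sampling goes back to Robbins (1952). For mean rewards, Vakili et al. (2011) and Qi et al. (2023) analyze its expected regret, and Cowan & Katehakis (2015) show that regret almost surely stays within a constant of the forced cost at large horizons. Gupta et al. (2026) bound the expected excess by a constant for sub-exponential rewards. These analyses estimate each arm from its own i.i.d. observations, so they do not face stored errors from a shared reference.

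Our tools are classical. Hjort & Fenstad (1992) study the last sample size at which an estimator, including the empirical CDF, misses a fixed tolerance. Qin et al. (2017) use integrable times of permanent accuracy in best-arm identification. Bounding the sample average of a monotone function through the CDF error is the argument behind Koksma's inequality (Kuipers & Niederreiter, 1974). Cassel et al. (2018) control general bandit objectives through norms on empirical distributions. Our contribution is to combine these ideas so that the rate analysis of historical error is no longer needed.

## 3 SETUP AND OBJECTIVE

We follow the notation of the source paper. The $K$ arms have independent reward streams. The $m$th pull of arm $i$ returns $R_{i,m}$, where $R_{i,1},R_{i,2},\dots$ are i.i.d. real variables with right-continuous CDF $F_i$. Round $t$ selects arm $I_t$ and yields reward $r_t$. Let $N_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds, and put $n_i(t)=N_i(t-1)$.

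**Rank scores.** The reference distribution and the value of arm $i$ are

$$G^\star=\frac1K\sum_{j=1}^K F_j,\qquad \mu_i=\mathbb E\,G^\star(R_{i,1})\in[0,1].$$

**Regret.** Let $i^\star$ attain $\mu_\star=\max_i\mu_i$, and define

$$\Delta_i=\mu_\star-\mu_i,\qquad \overline\Delta=\frac1K\sum_i\Delta_i,\qquad R_T=\sum_{t=1}^T\Delta_{I_t}.$$

The smallest positive gap, when there is one, is $\Delta_{\min}$.

## 4 ALGORITHM: RANK-UCB1

Let $\widehat F_{j,n}(r)=n^{-1}\sum_{m\le n}\mathbf 1\{R_{j,m}\le r\}$ be the empirical CDF (eCDF), with $\widehat F_{j,0}=0$. Fix $0<\alpha<1$ and $\rho\ge0$, and set $M(t)=\max\{K,\lceil t^\alpha\rceil\}$. Round $t$ has two steps.

1. **Select.** Let $f$ be the number of earlier forced pulls. If $f<M(t)$, force a pull of arm $1+(f\bmod K)$. Otherwise pull any maximizer of
$$U_i(t)=\widehat\mu_i(t)+\sqrt{\rho\log t/n_i(t)},$$
where $\widehat\mu_i(t)$ is the average of the scores stored for arm $i$ before round $t$.
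2. **Score.** Update the eCDF of arm $I_t$ with $r_t$, and permanently store for that arm the score
$$Z_t=\frac1K\sum_{j=1}^K\widehat F_{j,N_j(t)}(r_t)\in[0,1].$$

Among the first $T$ rounds, let $F_{\rm FE}(T)$ count all forced pulls and $f_i(T)$ those of arm $i$. Their cost $R_T^{\rm FE}=\sum_i\Delta_i f_i(T)$ is deterministic.

The compressed variant uses Greenwald–Khanna (GK) summaries (Greenwald & Khanna, 2001). As in the source paper, it replaces $\widehat F_{j,n}$ in the score by a $[0,1]$-valued function $\widetilde F_{j,n}$ assumed to satisfy

$$\|\widetilde F_{j,n}-\widehat F_{j,n}\|_\infty\le\eta+\kappa/n,\qquad n\ge1.\tag{1}$$

## 5 ANALYSIS OF RANK-UCB1

We state one deterministic lemma and then its consequences. The proofs are in Appendix A.

### 5.1 HISTORICAL ERROR AT A FIXED TOLERANCE

Fix $0<\varepsilon<1$. Call a sample size $n\ge1$ *inaccurate* if $\|\widehat F_{j,n}-F_j\|_\infty>\varepsilon$ for some arm $j$. Let $L$ be the least positive integer exceeding every inaccurate size, or $\infty$ if there is no such integer. For $x\ge0$, define

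$$h(x)=(K\lceil x\rceil)^{1/\alpha},\qquad H(x)=1+h\big(h(x)/\varepsilon\big).$$

Here $h(x)$ is a time by which FE has given every arm at least $x$ pulls.

**Lemma 5.1 (Dilution of early scores).** *With exact eCDFs, every trajectory with $L<\infty$ satisfies*

$$|\widehat\mu_i(t)-\mu_i|\le3\varepsilon\qquad\text{for all arms } i \text{ and all } t\ge H(L).$$

The two occurrences of $h$ in $H$ are two waiting periods. By time $h(L)$ the reference is accurate. By time $H(L)$, the scores recorded before $h(L)$ make up at most an $\varepsilon$ fraction of any arm's history.

### 5.2 THE MAIN FIXED-INSTANCE GUARANTEE

**Theorem 5.2 (Theorem 6.3 of Anonymous, 2027).** *Run RANK-UCB1 with exact eCDFs, $0<\alpha<1$ and $\rho\ge0$. If some arm is suboptimal, there is a finite $B=B(K,\Delta_{\min},\alpha,\rho)$ such that, for every $T$,*

$$0\le\mathbb ER_T-R_T^{\rm FE}\le B.\tag{2}$$

*In addition,*

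$$F_{\rm FE}(T)=\min\{T,\max\{K,\lceil T^\alpha\rceil\}\},\qquad \mathbb ER_T=\overline\Delta\,F_{\rm FE}(T)+O(1).\tag{3}$$

*In particular, $\mathbb ER_T=O(T^{2/3})$ for $\alpha=2/3$. If no arm is suboptimal, $R_T=0$.*

With $\varepsilon=\Delta_{\min}/8$, the lemma rules out index mistakes once $t\ge H(L)$ and the bonuses are small. Since $H$ grows polynomially and $L$ has a geometric tail, this time has finite expectation.

### 5.3 COMPRESSION AND SLOWER EXPLORATION

Compression only changes the tolerance.

**Corollary 5.3 (Corollary 6.5 of Anonymous, 2027).** *Under (1) with $2\eta<\Delta_{\min}$, the bound (2) holds with $B$ depending only on $K,\alpha,\rho,\kappa$ and $\Delta_{\min}-2\eta$. If $\alpha=2/3$, $\kappa$ is fixed, and the horizon-$T$ run uses $\eta=T^{-1/3}$, then $\mathbb ER_T=\overline\Delta F_{\rm FE}(T)+O(1)=O(T^{2/3})$ on every fixed instance.*

A geometric tail can also absorb superpolynomial growth of $H$, so much less exploration suffices. The following statement is not in the source paper.

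**Corollary 5.4 (Subpolynomial expected rank-regret).** *Use exact eCDFs, but make the $k$th cyclic forced pull at round $a_k$, where $a_k=k$ for $k\le K$ and $a_k=k+\lfloor e^{(\log k)^2}\rfloor$ for $k>K$. Then (2) holds with $B=B(K,\Delta_{\min},\rho)$, and $\mathbb ER_T=O(e^{\sqrt{\log T}})$ on every fixed instance.*

## 6 DISCUSSION AND CONCLUSION

The fixed-instance theorem rests on the fact that eCDF errors die out exponentially fast, while FE repairs their effect in polynomial time. Table 1 lists the steps that this observation removes.

*Table 1: The two proofs of Theorem 5.2.*

| Step | Source paper | This paper |
|---|---|---|
| Concentration | One inequality for CDFs and another for ideal scores | One inequality for CDFs |
| Accuracy | Shrinking radii, with an event and a confidence level for each round | One tolerance and one random integer |
| Stored errors | A decay rate, a power sum, and conversion to the exponent $\alpha^2/2$ | A count of early rounds |
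| Expectation | Failure probabilities $t^{-3}$ balanced against the radii | A polynomial summed against a geometric tail |

The theorem asks only that $B$ be finite, and we have not optimized it. The original calculation gives credit for the gradual improvement of early scores, so tracking its constants gives better dependence on a small gap. It also yields the source paper's separate gap-free $\widetilde O(T^{7/9})$ bound. We do not reprove that bound or the results for the variant without FE.

## A DETAILED PROOFS

The only concentration result we use is the DKW–Massart inequality (Massart, 1990). For the eCDF of $n$ i.i.d. observations from any CDF $F$, and any $\varepsilon>0$,

$$\mathbb P\big(\|\widehat F_n-F\|_\infty>\varepsilon\big)\le2e^{-2n\varepsilon^2}.\tag{4}$$

Appendix B shows that a binomial tail bound would serve equally well.

### A.1 COUNTING FORCED PULLS

Rounds $1,\dots,K$ are forced, $M(K)=K$, and every increment of $M$ is $0$ or $1$. The forced count therefore equals $M(t)$ from round $K$ on, so

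$$F_{\rm FE}(t)=\min\{t,M(t)\}\ge t^\alpha\qquad(t\ge1).$$

Forced pulls cycle through the arms, so $f_i(t)$ is $F_{\rm FE}(t)/K$ rounded up or down. Hence $|R_T^{\rm FE}-\overline\Delta F_{\rm FE}(T)|\le K$, which reduces (3) to (2). Also $N_i(t)\ge\lfloor t^\alpha/K\rfloor$, which gives

$$t\ge h(x)\quad\Longrightarrow\quad N_i(t)\ge x\ \text{ for every arm } i.\tag{5}$$

### A.2 PROOF OF LEMMA 5.1

Let $t\ge H(L)$ and $n=n_i(t)$. By (5) at time $t-1$, we have $n\ge h(L)/\varepsilon\ge L$.

At a round $s\ge h(L)$, every arm has $N_j(s)\ge L$ samples. All eCDFs used in $Z_s$ are then uniformly $\varepsilon$-accurate, so $|Z_s-G^\star(r_s)|\le\varepsilon$. There are fewer than $h(L)\le\varepsilon n$ earlier rounds, and each has error at most $1$. Averaging over the $n$ pulls of arm $i$ gives

$$\Big|\widehat\mu_i(t)-\frac1n\sum_{m=1}^nG^\star(R_{i,m})\Big|\le2\varepsilon.$$

Now write $G^\star(r)=\int\mathbf 1\{r\ge y\}\,dG^\star(y)$, and average over $r$ under $\widehat F_{i,n}$ and under $F_i$. By Fubini's theorem,

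$$\frac1n\sum_{m=1}^nG^\star(R_{i,m})-\mu_i=\int\big[F_i(y-)-\widehat F_{i,n}(y-)\big]\,dG^\star(y),$$

where the left limits account for atoms. Since $n\ge L$, the integrand is at most $\varepsilon$ in absolute value, and $dG^\star$ is a probability measure. The total error is thus at most $3\varepsilon$. □

### A.3 PROOF OF THEOREM 5.2

If all gaps vanish, $R_T=0$ by definition. Otherwise take $\varepsilon=\Delta_{\min}/8$. Since $n_i(t)\ge\lfloor(t-1)^\alpha/K\rfloor$, every bonus lies in $[0,\varepsilon]$ from some deterministic round $t_0=t_0(K,\alpha,\rho,\varepsilon)$ on. At a nonforced round $t\ge\max\{t_0,H(L)\}$, Lemma 5.1 gives

$$\mu_\star-3\varepsilon\le U_{i^\star}(t)\le U_{I_t}(t)\le\mu_{I_t}+4\varepsilon.$$

Thus $\Delta_{I_t}\le7\varepsilon<\Delta_{\min}$, and $I_t$ is optimal. Each earlier round costs at most $1$, so for every $T$,

$$0\le R_T-R_T^{\rm FE}\le t_0+H(L).\tag{6}$$

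By (4), size $n$ is inaccurate with probability at most $2Ke^{-2n\varepsilon^2}$. These probabilities are summable, so $L<\infty$ almost surely. If $L=n+1$, then either $n=0$ or $n$ is inaccurate. Consequently

$$t_0+\mathbb EH(L)\le B:=t_0+2K\sum_{n\ge0}H(n+1)\,e^{-2n\varepsilon^2}.\tag{7}$$

The series converges because $H$ grows polynomially, and $B$ depends only on $K,\Delta_{\min},\alpha,\rho$. Taking expectations in (6) proves (2), and Appendix A.1 then gives (3). □

### A.4 PROOFS OF THE COROLLARIES

**Corollary 5.3.** Take any $0<\gamma\le\Delta_{\min}-2\eta$, set $\varepsilon=\gamma/10$, and use $L'=\max\{L,\kappa/\varepsilon\}$ in place of $L$ in Appendix A.2. By (1), scores from rounds $s\ge h(L')$ have error at most $2\varepsilon+\eta$. The early scores and the integral still contribute at most $\varepsilon$ each. Hence $|\widehat\mu_i(t)-\mu_i|\le4\varepsilon+\eta$ for $t\ge H(L')$.

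At nonforced rounds $t\ge\max\{t_0,H(L')\}$, the index comparison now gives $\Delta_{I_t}\le9\varepsilon+2\eta<\Delta_{\min}$. Since $H(L')\le H(L)+H(\kappa/\varepsilon)$, the bound (2) holds with the constant in (7) increased by $H(\kappa/\varepsilon)$. This constant depends only on $K,\alpha,\rho,\kappa,\gamma$. For fixed precision, choose $\gamma=\Delta_{\min}-2\eta$. For $\eta=T^{-1/3}$, the single choice $\gamma=\Delta_{\min}/2$ serves all $T\ge(4/\Delta_{\min})^3$. □

**Corollary 5.4.** For $x>0$, redefine $h(x)=a_{K\lceil x\rceil}$, and define $H$ from it as before. Both (5) and $h(x)\ge x$ still hold, so Lemma 5.1 is unchanged.

By (5), $n_i(t)$ has a deterministic lower bound tending to infinity, and $n_i(t)=n$ implies $t\le h(n+1)$. Since $\log h(x)=O(\log^2x)$, the squared bonus is at most $\rho\log h(n+1)/n\to0$. A deterministic $t_0$ therefore exists. Moreover $\log H(n)=O(\log^4n)=o(n)$, so the series in (7) converges and (2) follows.

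Finally, $k>K$ and $a_k\le T$ imply $(\log k)^2\le\log T$. Thus $R_T^{\rm FE}\le F_{\rm FE}(T)\le\max\{K,e^{\sqrt{\log T}}\}$. □

## B AN ELEMENTARY SUBSTITUTE FOR DKW–MASSART

Because $\varepsilon$ is fixed, any bound that decays geometrically in $n$, uniformly in $F$, can replace (4). The textbook Glivenko–Cantelli argument supplies one.

Generate the observations from uniform variables through the quantile function of $F$. Then $\widehat F_n=V_n\circ F$, where $V_n$ is the eCDF of the uniforms. With $q=\lceil2/\varepsilon\rceil$, monotonicity gives

$$\|\widehat F_n-F\|_\infty\le\sup_{0\le u\le1}|V_n(u)-u|\le\frac\varepsilon2+\max_{1\le k<q}|V_n(k/q)-k/q|.$$

Apply the binomial bound $\mathbb P(|\mathrm{Bin}(n,p)/n-p|>x)\le2e^{-2nx^2}$ (Hoeffding, 1963) with $x=\varepsilon/2$ at the $q-1<2/\varepsilon$ grid points. This yields

$$\mathbb P\big(\|\widehat F_n-F\|_\infty>\varepsilon\big)\le\frac4\varepsilon\,e^{-n\varepsilon^2/2}.$$

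Using this bound in place of (4) changes only the value of $B$.
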